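\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\SNR}{SNR}

\title{Tempering the Whole Landscape:\\ Global Guarantees for Non-convex Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

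\begin{abstract}
We study an energy on $D\times r$ matrices for recovering a $d$-dimensional subspace from $N$ points with outliers, where $r\ge d$. On every dataset, its minimizer is unique up to rotation and all other critical points are strict saddles. If the inliers are in general position and their fraction $\alpha$ exceeds $d/(r+1)$, then the span of the minimizer contains the underlying subspace up to an arbitrarily small smoothing error, whatever the outliers are. The permeance condition behind this threshold cannot be weakened for any estimator. We also give an iteration that performs one truncated PCA per step and converges linearly from every initialization, at an explicit rate that does not depend on the conditioning of the inliers. For data in general position, it has the guarantee of Tyler's M-estimator at a cost of $O(NDd/\alpha)$ per step instead of $O(ND^2)$. With $r=d$, it tolerates an inlier-to-outlier ratio of order $d/(D-d)$ in the Haystack Model, even when $N=O(D)$. The guarantees are stable to noise, including spiked noise that is much longer than the signal.
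\end{abstract}

\section{Introduction}

Robust subspace recovery (RSR) asks for a $d$-dimensional subspace $L_*\subset\R^D$, given $N$ points of which only a part lie on or near $L_*$. These points are the inliers. The others are the outliers, and they may lie anywhere. Principal component analysis (PCA) fails at this task, but it has two virtues that a robust method would ideally keep. It uses $O(Dd)$ parameters and $O(NDd)$ operations per step, and its non-convex energy has no bad local minimizer on any dataset.

\citet{MZL} sought a robust method with the cost of PCA and the guarantees of the slower convex methods. They proved that the least absolute deviations energy is well behaved in a neighborhood of $L_*$ when the inliers are sufficiently spread out and the outliers are sufficiently unaligned. Their result is local, and for small samples it needs about $\sqrt D$ times more inliers than methods of cost $O(ND^2)$.

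We show that a different energy keeps both virtues of PCA. Its landscape is well behaved globally and on every dataset, and the associated method does not lose the factor $\sqrt D$.

\subsection{Essential Background}

We discard any points at the origin and normalize the rest, so the dataset is a multiset $\cX=\{x_1,\dots,x_N\}$ of unit vectors. The least absolute deviations energy on the Grassmannian $G(D,d)$ is $F(L)=\sum_i\|Q_Lx_i\|$, where $Q_L$ is the orthogonal projection onto $L^\perp$.

No number of inliers removes the bad local minimizers of $F$. Suppose that $D\ge 2d$ and that the outliers are an orthonormal basis of a $d$-subspace $L_0\perp L_*$. If there are $\Nin$ inliers on $L_*$ and the largest principal angle between $L$ and $L_0$ is $\theta$, then
\[
F(L)-F(L_0)\ge\sin\theta-\Nin(1-\cos\theta).
\]
Thus $L_0$ is a strict local minimizer.

We replace the subspace by an unconstrained matrix $V\in\R^{D\times r}$, where $d\le r<D$, and minimize
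\begin{equation}\label{eq:energy}
E_k(V)=\frac kN\sum_{i=1}^N\log\left(x_i^T\Sigma_V^{-1}x_i+\tau^2\right)+\log\det\Sigma_V,
\qquad \Sigma_V=I+VV^T .
\end{equation}
The quantity $x^T\Sigma_V^{-1}x=\min_c(\|x-Vc\|^2+\|c\|^2)$ is a soft squared distance from $x$ to the span of $V$. The number $\tau\ge0$ is a smoothing parameter, and $k>0$ is the \emph{tempering parameter}. For $N\ge r$, the energy and its gradient cost $O(NDr)$ operations.

With $k=D$ and $\tau=0$, this is the objective of \citet{Tyler} restricted to a low-rank model. The restriction can create bad local minimizers. Our main observation is that lowering $k$ to $r+1$ removes all of them and leaves the best possible tolerance to arbitrary outliers.

\subsection{Contribution of This Work}

The theory uses two statistics: a permeance $\cP$ of the inliers and a capped alignment $\cA_r$ of the dataset. Inliers in general position that make up a fraction $\alpha$ of the data have $\cP=\alpha/d$. Every dataset has $\cA_r\le 1/(r+1)$, and $\cA_r$ is much smaller when the outliers are spread out. We prove the following.

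\begin{itemize}
\item If $\tau>0$ and $k\cA_r\le1$, then $E_k$ has one minimizer up to rotation, and every other critical point is a strict saddle (Theorem~\ref{thm:landscape}). The choice $k=r+1$ therefore works for every dataset. If also $k\cP>1$, the minimizer recovers $L_*$ (Theorem~\ref{thm:recovery}).
\item These results are sharp. No larger $k$ works for every dataset, and no estimator with an $r$-dimensional output can handle $\cP=1/(r+1)$. On the Grassmannian itself, PCA is the only continuous distance loss that always has a single basin (Propositions~\ref{prop:sharp} and~\ref{prop:grass}).
\item For noiseless inliers with $\cP>\cA_r$, an iteration whose only parameter is $r$ converges from every initialization at the rate $\sqrt{\cA_r/\cP}$ (Theorem~\ref{thm:conv}). It is stable to noise (Theorem~\ref{thm:convnoise}) and has a deterministic streaming form with $O(Dr)$ memory (Proposition~\ref{prop:fd}).
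\item For data in general position, we recover $L_*$ for every $\alpha>d/D$ at a cost of $O(NDd/\alpha)$ per step (Corollary~\ref{cor:gp}). At cost $O(NDd)$, we reach the order of the Tyler threshold in the Haystack Model (Corollary~\ref{cor:haystack}). Under spiked noise with $N=O(D)$, we attain the minimax error of an estimator that is told which points are inliers (Corollary~\ref{cor:spiked}).
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:review} reviews earlier work and lists the results we cite. Section~\ref{sec:landscape} analyzes the landscape, and Section~\ref{sec:alg} analyzes the iteration. Section~\ref{sec:models} evaluates the deterministic conditions on specific models, and Section~\ref{sec:conclusion} discusses what remains open. The appendix contains three supplementary proofs.

\subsection{Notation}

Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\widetilde z=z/\|z\|$. The column span of $V$ is $\Sp(V)$. The projections onto $L$ and $L^\perp$ are $P_L$ and $Q_L$, and those for $L_*$ are $P_*$ and $Q_*$. The largest principal angle is $\theta_1$. We measure recovery by
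\[
\err(V)=\|Q_{\Sp(V)}P_*\|,
\]
which vanishes exactly when $L_*\subseteq\Sp(V)$. If $r=d$ and $\err(V)<1$, then $\err(V)=\sin\theta_1(\Sp(V),L_*)$. The numbers of inliers and outliers are $\Nin$ and $\Nout$, and we put $\alpha=\Nin/N$ and $\SNR=\Nin/\Nout$. Vectors in an $m$-dimensional space are in \emph{general position} if there are at least $m$ of them and every $m$ of them are linearly independent.

\section{Background and Review of Previous Work}\label{sec:review}

\subsection{Review of Previous Work}

A survey of RSR is given by \citet{LM}. Convex methods such as Outlier Pursuit \citep{XCS} and REAPER \citep{LMTZ} have no bad local minimizers, but they optimize over full matrices. So does Tyler's M-estimator (TME). \citet{Zhang} proved that TME recovers $L_*$ from data in general position when $\alpha>d/D$, and \citet{LZ26} extended this to the boundary case and to weaker assumptions. \citet{HM} reached the same threshold by combinatorial methods and gave evidence that improving on it is hard in general.

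Among methods of cost $O(NDd)$, the geodesic gradient descent (GGD) of \citet{MZL} needs a good initialization and a bound on the outlier alignment throughout a neighborhood of $L_*$. Against arbitrary outliers, its normalized version needs an SNR of order $d$ times a condition number of the inliers \citep{ML}. \citet{LLMZ} proved that reweighted least squares with dynamic smoothing converges from every initialization under deterministic conditions. These involve a supremum over the Grassmannian and depend on the conditioning of the inliers. For worst-case outliers of unit length they require $\SNR\ge3d$.

The closest algorithm to ours is the subspace-constrained Tyler's estimator (STE) of \citet{YZL}. It replaces the trailing eigenvalues in Tyler's update by a fraction of their mean, whereas we replace them by their maximum. \citet{LZ24} proved local convergence of STE, including below the threshold $d/D$, and listed inexpensive initialization as an open question. Tyler's objective under a spiked constraint was studied earlier by \citet{SBP}.

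Other methods do not minimize an energy. For noiseless inliers, random sampling easily finds a small subspace containing $L_*$, and RANSAC tolerates an SNR somewhat below $d$ \citep{ML}. Under distributional assumptions on the inliers, sum-of-squares methods handle any constant inlier fraction at a higher polynomial cost \citep{BK}.

We borrow several ideas. Permeance and alignment come from \citet{LMTZ} and \citet{MZL}. Comparing the growth of a Tyler iterate on $L_*$ with its growth on $L_*^\perp$ follows \citet{Zhang} and \citet{LZ24}. Step~2 of the proof of Theorem~\ref{thm:landscape} is the standard argument for rank-deficient factorizations \citep{BM,JBAS}, and Step~3 is a form of the geodesic convexity of Tyler's objective \citep{Wiesel}. Log-determinants of only the leading eigenvalues appear in \citet{Nikolov}, and reweighting with a floor set by the $(r+1)$st singular value appears in low-rank matrix recovery \citep{FRW}. What is new is the coupling of $k$ to $r$ in Step~1 of that proof, and the global product bound of Lemma~\ref{lem:product}.

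\subsection{Review of Cited Results}\label{sec:tools}

We use two facts from matrix analysis \citep{Bhatia}. The matrix logarithm preserves $\preceq$, and symmetric $D\times D$ matrices satisfy
\begin{equation}\label{eq:trace}
\tr(BB')\ge\sum_{j=1}^D\lambda_j(B)\lambda_{D+1-j}(B').
\end{equation}
Section~\ref{sec:models} also uses the following results.
\begin{itemize}
\item[(F1)] If $z_1,\dots,z_n\in\R^m$ are in general position, there is an invertible $B$ such that $\sum_i\widetilde{Bz_i}\,\widetilde{Bz_i}^T=(n/m)I$ \citep{Forster}.
\item[(F2)] If $Z$ has $n$ independent $\cN(0,\Gamma)$ columns, then $\|Z\|\le\sqrt{\tr\Gamma}+\sqrt{\|\Gamma\|}(\sqrt n+u)$ with probability at least $1-e^{-u^2/2}$. This is the bound of \citet{Gordon} combined with Gaussian concentration.
\item[(F3)] If $z\sim\cN(0,\Gamma)$, then $\|z\|^2\ge\tr\Gamma-2\sqrt{u\tr(\Gamma^2)}$ with probability at least $1-e^{-u}$ \citep[Lemma 1]{LaM}.
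\item[(F4)] There is an absolute constant $C$ such that, for $n\ge Cd$, independent uniform unit vectors $u_1,\dots,u_n\in\R^d$ satisfy $\lambda_d(\sum_iu_iu_i^T)\ge n/(4d)$ with probability at least $1-2e^{-n/C}$ \citep[Theorem 5.39]{Vershynin}.
\end{itemize}

\section{A Globally Well-Tempered Landscape}\label{sec:landscape}

Section~\ref{sec:stats} defines our two statistics and proves one lemma about each. Section~\ref{sec:global} describes the landscape, and Section~\ref{sec:limits} shows that the description is sharp. The central object is the reweighted covariance
\begin{equation}\label{eq:T}
T(\Sigma)=\frac1N\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T\Sigma^{-1}x_i+\tau^2},
\qquad\text{which satisfies}\qquad \tr\left(\Sigma^{-1}T(\Sigma)\right)\le1 .
\end{equation}

\subsection{Landscape Statistics}\label{sec:stats}

\subsubsection{Alignment}

The \emph{alignment} at a subspace $L$ and the \emph{capped alignment} are
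\begin{equation}\label{eq:align}
\cA(L)=\Bigg\|\frac1N\sum_{x_i\notin L}\frac{Q_Lx_ix_i^TQ_L}{\|Q_Lx_i\|^2+2\tau^2}\Bigg\|,
\qquad
\cA_r=\min\left\{\frac1{r+1},\ 2\inf_{\dim L\le r}\cA(L)\right\}.
\end{equation}
For $\tau>0$ the infimum is attained, by continuity and compactness. Since it is an infimum, we may bound $\cA_r$ by examining the single subspace $L_*$. The next lemma explains why one subspace controls the whole landscape.

\begin{lemma}\label{lem:align}
Let $\Sigma\succ0$, $\dim L\le r$, and $\beta=\max\{2,\|Q_L\Sigma Q_L\|\}$. Then
\[
\lambda_{r+1}(T(\Sigma))\le\|Q_LT(\Sigma)Q_L\|\le\beta\cA(L).
\]
\end{lemma}

\begin{proof}
The first inequality is the Courant--Fischer theorem. For the second, Cauchy--Schwarz gives
\[
\|Q_Lx\|^4=(x^TQ_Lx)^2\le(x^T\Sigma^{-1}x)(x^TQ_L\Sigma Q_Lx)\le\beta\|Q_Lx\|^2\,x^T\Sigma^{-1}x .
\]
Since $\beta\ge2$, the $i$th denominator in \eqref{eq:T} is at least $(\|Q_Lx_i\|^2+2\tau^2)/\beta$.
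\end{proof}

\subsubsection{Permeance and Noise}

Fix any matrix $A\in\R^{D\times d}$ with $\Sp(A)=L_*$ and $\sigma_d(A)=1$, and put $\kappa=\|A\|$. This matrix describes the shape of the inliers and is used only in the analysis. As inliers we may designate any set of data points that are not orthogonal to $L_*$. Each of them has a unique representation
\begin{equation}\label{eq:inlier}
c_ix_i=Au_i+\xi_i,\qquad c_i>0,\quad u_i\in\R^d,\quad\|u_i\|=1,\quad\xi_i\perp L_* .
\end{equation}
The \emph{permeance}, which we assume to be positive, and the two noise levels are
\begin{equation}\label{eq:perm}
\cP=\lambda_d\Bigg(\frac1N\sum_{\text{inliers}}u_iu_i^T\Bigg),
\qquad \epsilon=\max_{\text{inliers}}\|\xi_i\|,
\qquad \nu^2=\frac1{N\cP}\Bigg\|\sum_{\text{inliers}}\xi_i\xi_i^T\Bigg\| .
\end{equation}
The noiseless setting is $\epsilon=\nu=0$. If the projections of the inliers onto $L_*$ are in general position there, then (F1) provides an $A$ with $\cP=\alpha/d$, and in that case $\nu\le\epsilon\sqrt d$. We abbreviate $\epsilon_\tau=\epsilon+\tau(\kappa+\epsilon)$ and call the dataset \emph{stable} if $\cP>\cA_r$.

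We track recovery through $\omega(\Sigma)=\|\Sigma^{-1/2}A\|$. Because $P_*\preceq AA^T$ and $Q_{\Sp(V)}\preceq\Sigma_V^{-1}\preceq I$, we have
\begin{equation}\label{eq:omega}
\err(V)\le\omega(\Sigma_V)\le\kappa,
\qquad
\Sigma_V\succeq\omega(\Sigma_V)^{-2}P_* .
\end{equation}

\begin{lemma}\label{lem:perm}
If $\Sigma\succeq I$, $\Sigma'\succeq I$, and $T(\Sigma)\preceq s\Sigma'$, then
\[
\omega(\Sigma')\le\sqrt{s/\cP}\,\big(\omega(\Sigma)+\epsilon_\tau\big)+\nu .
\]
\end{lemma}

\begin{proof}
Collect the vectors $c_ix_i$, $u_i$, and $\xi_i$ as the columns of $Y$, $U$, and $\Xi$, so that $Y=AU+\Xi$. Put $h=\omega(\Sigma)+\epsilon_\tau$. Since $c_i\le\kappa+\epsilon$, every inlier satisfies
\[
c_i^2\left(x_i^T\Sigma^{-1}x_i+\tau^2\right)\le(\omega(\Sigma)+\epsilon)^2+\tau^2(\kappa+\epsilon)^2\le h^2 .
\]
The outliers contribute a positive semidefinite matrix to $T(\Sigma)$. Hence $YY^T/(Nh^2)\preceq T(\Sigma)\preceq s\Sigma'$, that is, $\|\Sigma'^{-1/2}Y\|\le h\sqrt{Ns}$. The matrix $U$ has a right inverse $U^+$ of norm $(N\cP)^{-1/2}$, and $A=(Y-\Xi)U^+$. Therefore $\omega(\Sigma')\le(h\sqrt{Ns}+\|\Xi\|)/\sqrt{N\cP}$.
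\end{proof}

\subsection{The Global Landscape}\label{sec:global}

The first theorem does not refer to inliers or to an underlying subspace. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

\begin{theorem}[Global Landscape]\label{thm:landscape}
Let $\cX$ be any dataset, let $\tau>0$, and suppose that $k\cA_r\le1$. This holds in particular for every $k\le r+1$. Then $E_k$ attains its minimum on $\R^{D\times r}$, and all global minimizers have the same $VV^T$. A critical point is a global minimizer if and only if
\begin{equation}\label{eq:cert}
kT(\Sigma_V)\preceq\Sigma_V .
\end{equation}
Every other critical point has rank less than $r$ and is a strict saddle.
\end{theorem}

\begin{proof}
Write $E_k(V)=f(\Sigma_V)$, where $f$ is given by the formula in \eqref{eq:energy} on all positive definite matrices. Fix $V$ and put $\Sigma=\Sigma_V$, $T=T(\Sigma)$, and $W=\Sp(V)$. Differentiation gives
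\[
H:=\nabla f(\Sigma)=\Sigma^{-1}(\Sigma-kT)\Sigma^{-1},\qquad\nabla E_k(V)=2HV .
\]
The matrix $\Sigma$ maps $W$ onto itself and is the identity on $W^\perp$. Thus $V$ is critical exactly when $\Sigma-kT$ vanishes on $W$. Assume that it is critical. By symmetry of $T$, there is a matrix $B\succeq0$ such that, with respect to $W\oplus W^\perp$,
\begin{equation}\label{eq:blocks}
kT=\Sigma|_W\oplus B,\qquad H=0\oplus(I-B)=I-k\Sigma^{-1/2}T\Sigma^{-1/2}.
\end{equation}
In particular $\Sigma\preceq kT+I$, and \eqref{eq:cert} is equivalent to $B\preceq I$.

\emph{Step 1: if $V$ has rank $r$, then \eqref{eq:cert} holds.} By \eqref{eq:align}, either $k\le r+1$ or $2k\cA(L)\le1$ for some $L$ with $\dim L\le r$. In the first case, \eqref{eq:T} and \eqref{eq:blocks} give
\[
r+\tr B=k\tr(\Sigma^{-1}T)\le r+1,
\]
so $B\preceq I$. In the second case, let $\beta$ be as in Lemma~\ref{lem:align}. That lemma and $\Sigma\preceq kT+I$ give $\|Q_L\Sigma Q_L\|\le\beta/2+1$, which forces $\beta=2$. The lemma now gives $\lambda_{r+1}(kT)\le1$. The block $\Sigma|_W$ already supplies $r$ eigenvalues of $kT$ that exceed $1$, so again $B\preceq I$.

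\emph{Step 2: if \eqref{eq:cert} fails, then $V$ is a strict saddle.} By Step~1, $V$ has rank less than $r$, so there is a unit vector $z$ with $Vz=0$. There is also a vector $w$ with $w^THw<0$. Since $\Sigma_{V+twz^T}=\Sigma+t^2ww^T$,
\[
E_k(V+twz^T)=E_k(V)+t^2w^THw+O(t^4).
\]

\emph{Step 3: if \eqref{eq:cert} holds, then $\Sigma$ is the unique minimizer of $f$ on $\{\Sigma'\succeq I\}$.} Let $\Sigma'\succeq I$, and put $Z=\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$ and $y_i=\Sigma^{-1/2}x_i$. Then
\begin{equation}\label{eq:diff}
f(\Sigma')-f(\Sigma)=\frac kN\sum_i\log\frac{y_i^Te^{-Z}y_i+\tau^2}{\|y_i\|^2+\tau^2}+\tr Z .
\end{equation}
Let $(\zeta_j,w_j)$ be the eigenpairs of $Z$. The $i$th fraction is the mean of $e^{-\zeta}$ under the probability measure with weights proportional to $(w_j^Ty_i)^2$ at $\zeta_j$ and to $\tau^2$ at $0$. By Jensen's inequality, its logarithm is at least $-y_i^TZy_i/(\|y_i\|^2+\tau^2)$. Since $\tau>0$, equality requires $Zy_i=0$. Summing over $i$ and using \eqref{eq:blocks}, we obtain
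\[
f(\Sigma')-f(\Sigma)\ge\tr(HZ)\ge-\tr(H\log\Sigma)=0 .
\]
The second inequality holds because $H\succeq0$ and, by monotonicity of the logarithm, $Z\succeq-\log\Sigma$. The equality holds because $\log\Sigma$ vanishes on $W^\perp$ and $H$ vanishes on $W$.

Suppose that $f(\Sigma')=f(\Sigma)$, so that $Zy_i=0$ for all $i$. Let $K$ be the span of the data. We have $W=TW\subseteq K$, so $\Sigma$ preserves $K$ and the $y_i$ span $K$. Hence $Z$ vanishes on $K$. On $K^\perp\subseteq W^\perp$, the bound $Z\succeq-\log\Sigma$ shows that $Z$ is positive semidefinite. Now \eqref{eq:diff} reads $\tr Z=0$, so $Z=0$ and $\Sigma'=\Sigma$.

Finally, $E_k(V)\ge k\log\tau^2+\log(1+\|V\|^2)$, so the minimum is attained. A global minimizer is not a strict saddle, so it satisfies \eqref{eq:cert} by Step~2. The remaining claims follow from Step~3.
\end{proof}

The first case of Step~1 explains the value $r+1$. After whitening, the data have total weight at most $k$, and each direction of $\Sp(V)$ uses exactly one unit of it. When all $r$ columns are in use, at most one unit remains, which is too little for another direction to lower the energy.

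\begin{theorem}[Recovery by the Minimizer]\label{thm:recovery}
Suppose that $\tau>0$ and $\cA_r\le1/k<\cP$, and put $\rho=(k\cP)^{-1/2}$. Then every local minimizer $V$ of $E_k$ satisfies
\begin{equation}\label{eq:eta}
\err(V)\le\omega(\Sigma_V)\le\eta:=\frac{\rho\,\epsilon_\tau+\nu}{1-\rho}.
\end{equation}
In the noiseless setting, $\eta=\tau\kappa\rho/(1-\rho)$. If $\cP>1/(r+1)$, then $k=r+1$ is admissible whatever the outliers are.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:landscape}, $V$ satisfies \eqref{eq:cert}. Apply Lemma~\ref{lem:perm} with $\Sigma=\Sigma'=\Sigma_V$ and $s=1/k$, and use \eqref{eq:omega}.
\end{proof}

Noisy inliers contribute to the alignment in \eqref{eq:align}. Their contribution to $\cA(L_*)$ is at most $\epsilon^2/(2\tau^2)$, since $c_i\ge1$. A smoothing level of order $\epsilon\sqrt k$ thus absorbs small noise of any form, and $\eta$ remains linear in $\epsilon$.

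\subsection{Limits of Tempering}\label{sec:limits}

The number $r+1$ cannot be improved in either theorem. The two propositions of this section are proved in Appendix~\ref{app}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $1\le d\le r<D$.
\begin{itemize}
\item[(a)] For every $k>r+1$, there is a dataset on which $E_k$ has a local minimizer that is not global, for all sufficiently small $\tau>0$.
\item[(b)] There is a dataset with the following property. For every $V\in\R^{D\times r}$, some $d$-subspace $L_*$ carries noiseless inliers with $\kappa=1$ and $\cP=1/(r+1)$, and $\err(V)\ge(r+1)^{-1/2}$.
\end{itemize}
\end{proposition}

It is also necessary to leave the Grassmannian. In the next statement, an increasing affine $\phi$ gives PCA, and $\phi(t)=\sqrt t$ gives least absolute deviations.

\begin{proposition}[Only PCA Works on the Grassmannian]\label{prop:grass}
Let $1\le d<D$, and let $\phi:[0,1]\to\R$ be continuous and not affine. There is a dataset for which $\sum_i\phi(\|Q_Lx_i\|^2)$ has a disconnected sublevel set in $G(D,d)$. In particular, it has two local minimizers separated by an energy barrier.
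\end{proposition}

\section{A Reweighted PCA Method and its Guarantees}\label{sec:alg}

Theorem~\ref{thm:landscape} shows that any method which finds second-order critical points minimizes $E_k$. We now give a method with an explicit rate, which also selects $k$ by itself. We assume that the data span more than $r$ dimensions, since otherwise their span can be returned.

\subsection{Minimization by Tempered PCA}

\begin{algo}[Tempered PCA]\label{alg}
The inputs are $\cX$, $r$, $\tau\ge0$, and any $V_0\in\R^{D\times r}$. The defaults are $\tau=0$ and $V_0=0$. For $t=0,1,2,\dots$, put $\Sigma_t=\Sigma_{V_t}$ and do the following.
\begin{enumerate}
\item Compute the leading eigenvalues $\mu_1\ge\dots\ge\mu_{r+1}$ of $T_t=T(\Sigma_t)$ and corresponding orthonormal eigenvectors $w_1,\dots,w_r$.
\item Put $s_t=\mu_{r+1}$, and let the $j$th column of $V_{t+1}$ be $\sqrt{\mu_j/s_t-1}\;w_j$.
\end{enumerate}
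\end{algo}

Each step is a truncated PCA of reweighted data. Following \citet{MZL}, we count this as $O(NDr)$ operations. Section~\ref{sec:cost} shows how to avoid exact eigenvectors.

The matrix $s_t\Sigma_{t+1}$ is obtained from $T_t$ by raising its trailing eigenvalues to $s_t$. Therefore the remainder $R_t=T_t-s_tV_{t+1}V_{t+1}^T$ satisfies
\begin{equation}\label{eq:remainder}
0\preceq R_t\preceq s_tI,\qquad\tr R_t\ge(r+1)s_t .
\end{equation}
The first of these conditions is the same as
\begin{equation}\label{eq:sandwich}
T_t\preceq s_t\Sigma_{t+1}\preceq T_t+s_tI .
\end{equation}
If $\Sigma_{t+1}=\Sigma_t$, then $V_t$ is a critical point of $E_k$ with $k=1/s_t$, and it satisfies \eqref{eq:cert}. By the inequality in Step~3 above, every fixed point is thus a global minimizer for its own value of $k$.

\subsection{Global Convergence Under Stability}

\begin{theorem}[Noiseless Linear Convergence]\label{thm:conv}
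In the noiseless setting with $\tau=0$, Algorithm~\ref{alg} satisfies, for every $V_0$ and every $t\ge0$,
\[
\err(V_t)\le\kappa\,\|\Sigma_0\|^{1/2}\left(\frac{\cA_r}{\cP}\right)^{t/2}.
\]
\end{theorem}

With noise, we select one iterate using the products $\pi_t=s_0s_1\cdots s_{t-1}$, where $\pi_0=1$. The algorithm computes these as it runs.

\begin{theorem}[Linear Convergence with Noise]\label{thm:convnoise}
Let $\tau\ge0$ and $\cA_r<1/k<\cP$. Run Algorithm~\ref{alg} for $n$ steps from any $V_0$, and let $t\in\{0,\dots,n\}$ minimize $k^t\pi_t$. Then, with $\eta$ as in \eqref{eq:eta},
\[
\err(V_t)\le\kappa\,\|\Sigma_0\|^{1/2}(k\cA_r)^{n/2}+\eta .
\]
\end{theorem}

By Lemma~\ref{lem:perm}, step $t$ multiplies $\omega$ by at most $\sqrt{s_t/\cP}$, apart from noise. This factor need not be less than one, for instance when $V_t$ is aligned with a cluster of outliers. The next lemma shows that the factors are small on average along every trajectory.

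\begin{lemma}\label{lem:product}
For every dataset, every $\tau\ge0$, and every $V_0$, we have $\pi_t\le\|\Sigma_0\|\cA_r^t$.
\end{lemma}

\begin{proof}
We treat the two terms of the minimum in \eqref{eq:align} separately.

Let $\lambda_j$ and $\lambda_j'$ be the eigenvalues of $\Sigma_t$ and $\Sigma_{t+1}$. They equal $1$ for $j>r$. By \eqref{eq:trace},
\[
\tr\left(\Sigma_t^{-1}V_{t+1}V_{t+1}^T\right)\ge\sum_{j=1}^{r+1}\frac{\lambda_j'-1}{\lambda_j}.
\]
By \eqref{eq:remainder}, the diagonal entries of $R_t/s_t$ in an eigenbasis of $\Sigma_t$ lie in $[0,1]$ and sum to at least $r+1$. Hence $\tr(\Sigma_t^{-1}R_t)\ge s_t\sum_{j\le r+1}1/\lambda_j$. Combining these bounds with \eqref{eq:T} and the arithmetic--geometric mean inequality gives
\[
1\ge\tr(\Sigma_t^{-1}T_t)\ge s_t\sum_{j=1}^{r+1}\frac{\lambda_j'}{\lambda_j}
\ge(r+1)s_t\left(\frac{\det\Sigma_{t+1}}{\det\Sigma_t}\right)^{1/(r+1)}.
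\]
The determinants telescope when we multiply over the steps. Since $\det\Sigma_t\ge1$ and $\det\Sigma_0\le\|\Sigma_0\|^{r}$,
\begin{equation}\label{eq:cap}
\pi_t\le\|\Sigma_0\|(r+1)^{-t}.
\end{equation}

Next fix $L$ with $\dim L\le r$, and let $\beta_t=\max\{2,\|Q_L\Sigma_tQ_L\|\}$. Lemma~\ref{lem:align} gives $s_t\le\|Q_LT_tQ_L\|\le\beta_t\cA(L)$. By \eqref{eq:sandwich}, both $s_t\|Q_L\Sigma_{t+1}Q_L\|$ and $2s_t$ are at most $2\beta_t\cA(L)$. Thus
\[
s_t\beta_{t+1}\le2\cA(L)\beta_t .
\]
This also telescopes, and $\beta_0/\beta_t\le\|\Sigma_0\|$. So $\pi_t\le\|\Sigma_0\|(2\cA(L))^t$, and we take the infimum over $L$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:conv} and~\ref{thm:convnoise}]
Put $\omega_t=\omega(\Sigma_t)$. By \eqref{eq:sandwich} and Lemma~\ref{lem:perm}, we have $\omega_{t+1}\le\sqrt{s_t/\cP}\,(\omega_t+\epsilon_\tau)+\nu$. Define $\gamma_{u,t}=(\cP^{u-t}\pi_t/\pi_u)^{1/2}$ for $u\le t$. Induction and \eqref{eq:omega} give
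\begin{equation}\label{eq:unroll}
\err(V_t)\le\omega_t\le\kappa\gamma_{0,t}+\sum_{u=0}^{t-1}\left(\epsilon_\tau\gamma_{u,t}+\nu\gamma_{u+1,t}\right).
\end{equation}
If $\epsilon_\tau=\nu=0$, then Lemma~\ref{lem:product} yields Theorem~\ref{thm:conv}.

For Theorem~\ref{thm:convnoise}, the choice of $t$ gives $\pi_t/\pi_u\le k^{u-t}$ for all $u\le t$. Hence $\gamma_{u,t}\le\rho^{t-u}$, and the sum in \eqref{eq:unroll} is at most $\eta$. For the first term, $\gamma_{0,t}^2\le k^t\pi_t\le k^n\pi_n\le\|\Sigma_0\|(k\cA_r)^n$.
\end{proof}

\subsection{Complete Guarantee without Exact PCA}\label{sec:cost}

The cost of computing leading eigenvectors usually depends on an eigengap. For the guarantee against arbitrary outliers, the Frequent Directions sketch \citep{GLPW} removes this dependence with no loss in the threshold or the rate.

\begin{proposition}\label{prop:fd}
A pair $(s_t,V_{t+1})$ satisfying \eqref{eq:remainder} can be computed deterministically in one pass over the data, with $O(Dr)$ memory and $O(NDr)$ operations. Here a singular value decomposition of a $D\times O(r)$ matrix counts as $O(Dr^2)$ operations. With these steps, Theorems~\ref{thm:conv} and~\ref{thm:convnoise} hold with $1/(r+1)$ in place of $\cA_r$.
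\end{proposition}

\begin{proof}
Keep a buffer $Z$ with $2(r+1)$ columns, initially zero. Insert the vectors $x_i/\sqrt{N(x_i^T\Sigma_t^{-1}x_i+\tau^2)}$ into its zero columns one at a time. By the Woodbury identity, each vector costs $O(Dr)$ after $O(Dr^2)$ preprocessing. Whenever the buffer is full, and once at the end, put $\delta=\lambda_{r+1}(ZZ^T)$ and replace each eigenvalue $\lambda$ of $ZZ^T$ by $\max\{\lambda-\delta,0\}$. The result can be stored in $r$ columns, so this happens $O(N/r)$ times.

Each such operation removes from $ZZ^T$ a matrix between $0$ and $\delta I$ whose trace is at least $(r+1)\delta$. Let $s_t$ be the sum of the values $\delta$. It is positive because $T_t$ has rank greater than $r$. Let $\sqrt{s_t}\,V_{t+1}$ consist of the final $r$ columns. Then $R_t$ is the sum of the removed matrices, which proves \eqref{eq:remainder}. The proofs of \eqref{eq:cap} and \eqref{eq:unroll} used no other property of the step.
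\end{proof}

\begin{remark}
The alignment bound also tolerates inexact steps. Suppose that \eqref{eq:sandwich} holds with $s_t\le(1+\delta)\lambda_{r+1}(T_t)$. Then the second half of the proof of Lemma~\ref{lem:product} gives $\pi_t\le\|\Sigma_0\|(2(1+\delta)\cA(L))^t$. This requirement is a relative-error approximation in spectral norm, which randomized block power methods deliver in $O(\delta^{-1}\log D)$ passes without an eigengap \citep{MM}.
\end{remark}

\section{Guarantees for Specific Models}\label{sec:models}

We now evaluate the stability condition for data in general position, for Gaussian outliers, and for heavy noise. Points drawn from a model are normalized before the energy or the algorithm is applied.

\subsection{Arbitrary Outliers and General Position}

\begin{corollary}\label{cor:gp}
Suppose that the inliers lie in general position in $L_*$ and that $\alpha>d/(r+1)$. Put $\rho=\sqrt{d/((r+1)\alpha)}<1$. Let $\widehat V$ be a local minimizer of $E_{r+1}$ with $\tau>0$. Let $V_t$ be the iterates of Algorithm~\ref{alg}, or of its streaming form, with $\tau=0$.
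\begin{itemize}
\item[(a)] For arbitrary outliers, $\err(\widehat V)\le\tau\kappa\rho/(1-\rho)$ and $\err(V_t)\le\kappa\|\Sigma_0\|^{1/2}\rho^t$, where $\kappa$ depends only on the inliers.
\item[(b)] Suppose also that the projections of the outliers are in general position in $L_*^\perp$. Let $\widehat L$ and $L_t$ be spanned by $d$ leading eigenvectors of $\Sigma_{\widehat V}$ and $\Sigma_t$. Then, for a constant $C_\cX$ that depends only on the data and $r$,
\[
\sin\theta_1(\widehat L,L_*)\le C_\cX\tau,\qquad\sin\theta_1(L_t,L_*)\le C_\cX\|\Sigma_0\|^{1/2}\rho^t .
\]
\end{itemize}
\end{corollary}

\begin{proof}
By (F1) we may take $\cP=\alpha/d$. Part (a) then follows from Theorems~\ref{thm:recovery} and~\ref{thm:conv} and Proposition~\ref{prop:fd}.

For (b), put $k=r+1$, $z_i=Q_*x_i$, and $a=(1-\alpha)/(D-d)$. We have $ka<1$, because $k(1-\alpha)<k-d\le D-d$. By (F1) and scaling, there is an operator $M\succeq I$ on $L_*^\perp$ with
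\[
\frac1N\sum_{\text{outliers}}\frac{z_iz_i^T}{z_i^TM^{-1}z_i}=aM .
\]
Let $b(\Sigma)$ be the least number with $Q_*\Sigma Q_*\preceq b(\Sigma)M$ on $L_*^\perp$. Cauchy--Schwarz, applied to $\Sigma^{-1/2}x_i$ and $\Sigma^{1/2}M^{-1}z_i$, gives $x_i^T\Sigma^{-1}x_i\ge z_i^TM^{-1}z_i/b(\Sigma)$. Therefore
\begin{equation}\label{eq:quot}
Q_*T(\Sigma)Q_*\preceq a\,b(\Sigma)M .
\end{equation}
If $L$ is spanned by $d$ leading eigenvectors of $\Sigma=\Sigma_V$, then $\lambda_d(\Sigma)P_L\preceq\Sigma$, and $\lambda_d(\Sigma)\ge\omega(\Sigma)^{-2}$ by \eqref{eq:omega}. Compressing to $L_*^\perp$ gives
\begin{equation}\label{eq:topd}
\sin^2\theta_1(L,L_*)\le\omega(\Sigma)^2\,b(\Sigma)\,\|M\| .
\end{equation}

At the minimizer we have $\Sigma\preceq kT(\Sigma)+I$. So \eqref{eq:quot} gives $b(\Sigma)\le1/(1-ka)$, and the first claim follows from \eqref{eq:eta} and \eqref{eq:topd}.

For the iterates, put $b_t=b(\Sigma_t)$, so that $b_0\le\|\Sigma_0\|$. By \eqref{eq:sandwich} and \eqref{eq:quot}, $\pi_{t+1}b_{t+1}\le a\pi_tb_t+\pi_{t+1}$. Induction with \eqref{eq:cap} yields $\pi_tb_t\le\|\Sigma_0\|k^{-t}/(1-ka)$. Since $\omega_t^2\le\kappa^2\pi_t\cP^{-t}$ by \eqref{eq:unroll}, the second claim follows from \eqref{eq:topd}.
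\end{proof}

With $r=d$, part (a) recovers $L_*$ against arbitrary outliers as soon as $\SNR>d$. The conditioning of the inliers does not enter this threshold, and it enters the number of steps only through $\log\kappa$. With $r=2d$, half of the data may be adversarial, and the limiting span still contains $L_*$.

Part (b) applies to every $\alpha>d/D$ with $r=\lfloor d/\alpha\rfloor$. This is the range in which \citet{Zhang} proved recovery by TME, and the cost per step is now $O(NDd/\alpha)$. For any fixed fraction of outliers this is $O(NDd)$, with no distributional assumption and no need for a large sample.

\subsection{The Generalized Haystack Model}

In the Haystack Model, the inliers are $\cN(0,\sigma_{\mathrm{in}}^2P_*/d)$ and the outliers are $\cN(0,\sigma_{\mathrm{out}}^2I/D)$. \citet{MZL} generalized it to sub-Gaussian distributions with arbitrary covariances. We treat Gaussian outliers with any covariance, and we allow adversarial points in addition. The next lemma is proved in Appendix~\ref{app}.

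\begin{lemma}\label{lem:gauss}
Let $z_1,\dots,z_n$ be independent $\cN(0,\Gamma)$ vectors with $\Gamma\ne0$, and put $m=\tr\Gamma/\|\Gamma\|$. With probability at least $1-(m+1)e^{-m/16}$, we have $\|\sum_i\widetilde z_i\widetilde z_i^T\|\le16+5n/m$.
\end{lemma}

\begin{corollary}\label{cor:haystack}
Let the inliers lie in general position in $L_*$. Let the outliers consist of $N_g$ independent $\cN(0,\Sigma_{\mathrm{out}})$ points and $N_a$ arbitrary points. Put $\Gamma=Q_*\Sigma_{\mathrm{out}}Q_*$, assumed nonzero, and $m=\tr\Gamma/\|\Gamma\|$. With probability at least $1-(m+1)e^{-m/16}$, for every $\tau\ge0$,
\[
\frac{\cA_d}{\cP}\le\frac d{\Nin}\left(32+\frac{10N_g}m+2N_a\right).
\]
When the right side is less than one, the dataset is stable with $r=d$.
\end{corollary}

\begin{proof}
Take $\cP=\Nin/(Nd)$ and use $\cA_d\le2\cA(L_*)$. The Gaussian outliers contribute at most $16+5N_g/m$ to $N\cA(L_*)$ by Lemma~\ref{lem:gauss}. Each other outlier contributes at most $1$.
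\end{proof}

In the Haystack Model, $m=D-d$. If $\Nout\ge D-d$, it suffices that $\SNR>42d/(D-d)$, for all values of $\sigma_{\mathrm{in}}$ and $\sigma_{\mathrm{out}}$. If $D-d$ is bounded, the condition $\SNR>d$ from Corollary~\ref{cor:gp} has the same order. Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}\hline
Method & Cost per step & Initialization & Arbitrary outliers & Haystack, $N\asymp D$\\\hline
GGD & $O(NDd)$ & near $L_*$ & $\gtrsim d\cdot(\text{condition number})$ & $\gtrsim(\sigma_{\mathrm{out}}/\sigma_{\mathrm{in}})\,d/\sqrt D$\\
TME & $O(ND^2)$ & any & $>d$ & $>d/(D-d)$\\
Algorithm~\ref{alg}, $r=d$ & $O(NDd)$ & any & $>d$ & $\gtrsim d/(D-d)$\\\hline
\end{tabular}
\caption{Sufficient SNR for recovery from noiseless inliers in general position. The GGD row is from \citet{MZL} and \citet{ML}. The TME row follows from \citet{Zhang} and \citet{LZ26}.}\label{tab}
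\end{table}

\subsection{Heavy Noise in the Spiked Model}

\citet{MZL} proposed studying RSR in the spiked model, where a typical inlier can be far from $L_*$. Our bound remains useful there because \eqref{eq:eta} multiplies the noise length $\epsilon$ by the small factor $\rho$.

\begin{corollary}\label{cor:spiked}
There is an absolute constant $C$ for which the following holds. Let $d\le D/2$ and $\sigma>0$. Let the points be independent, with inliers $\cN(0,AA^T+\sigma^2Q_*)$ and outliers $\cN(0,I)$, where $\Sp(A)=L_*$ and $\sigma_d(A)=1$. Suppose that $\Nin\ge Cd(1+N/D)$. Take $r=d$, $\tau=0$, $V_0=0$, and $1/k=64(1/N+1/D)$. With probability at least $1-Ce^{-\min(D,\Nin)/C}$, the iterate selected in Theorem~\ref{thm:convnoise} after $n$ steps satisfies
\[
\err(V_t)\le2^{-n/2}\|A\|+C\sigma\sqrt{\frac{N+D}{\Nin}} .
\]
\end{corollary}

\begin{proof}
The directions of all $N$ vectors $Q_*x_i$ are independent and uniform in $L_*^\perp$. Lemma~\ref{lem:gauss} with $m=D-d\ge D/2$ gives $\cA(L_*)\le1/(4k)$, and so $k\cA_d\le1/2$.

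Before normalization, an inlier is $Ag_i+\sigma h_i$, where $g_i$ and $h_i$ are independent standard Gaussian vectors in $\R^d$ and $L_*^\perp$. In \eqref{eq:perm} we use only the inliers with $\|g_i\|^2\ge d/4$ and $\|h_i\|^2\le4D$. By the Paley--Zygmund and Markov inequalities, each inlier qualifies with probability at least $\frac3{16}\cdot\frac34>\frac18$. By the Chernoff bound, at least $\Nin/16$ of them qualify, except with probability $e^{-\Nin/64}$.

For these points, $u_i=\widetilde g_i$ and $\xi_i=\sigma h_i/\|g_i\|$, so $\epsilon\le4\sigma\sqrt{D/d}$. The selection depends only on norms, so the $u_i$ remain independent and uniform. Then (F4) gives $N\cP\ge\Nin/(64d)$, and for large $C$,
\[
\rho^2=\frac1{k\cP}\le\frac{64^2d(1+N/D)}{\Nin}\le\frac14 .
\]
Finally, $\nu^2\le\epsilon^2\cA(L_*)/\cP\le\rho^2\epsilon^2/4$. Hence $\eta\le3\rho\epsilon\le768\,\sigma\sqrt{(N+D)/\Nin}$, and Theorem~\ref{thm:convnoise} applies.
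\end{proof}

For $\sigma\le1/2$, the minimax error from $\Nin$ inliers and no outliers has order $\min\{1,\sigma\sqrt{D/\Nin}\}$ \citep{CMW}. When $N=O(D)$, the outliers therefore cost only a constant factor, even if they are almost all of the data. The corollary also covers $\Nin\asymp N\asymp D\gg d$ with $\kappa=1$ and a small constant $\sigma$. In that regime a typical inlier is nearly orthogonal to $L_*$.

\section{Conclusion}\label{sec:conclusion}

A robust energy with $Dd$ parameters can have a single basin on every dataset. One inequality, $\cP>\cA_r$, ensures both that the bottom of this basin recovers the underlying subspace and that reweighted PCA converges to that subspace linearly from any start. Against arbitrary outliers the inequality is the best possible.

Several questions remain. We have not optimized the factor $2$ in \eqref{eq:align}, and at rank $d$ we match the Tyler threshold in the Haystack Model only up to a constant. For worst-case data in general position with $\alpha$ near $d/D$, our rank approaches $D$ and the saving over TME disappears. Our results also do not go below $\alpha=d/D$. Least absolute deviations can do so for large samples with spherically symmetric outliers \citep{MZL,Zhu}, and STE can do so from a good initialization \citep{LZ24}. It would be interesting to combine those guarantees with a landscape that is well behaved on every dataset.

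\appendix
\section{Supplementary Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Both datasets consist of copies of the coordinate vectors $e_1,\dots,e_{r+1}$. Since $\dim\Sp(V)\le r$, every $V$ satisfies
\begin{equation}\label{eq:miss}
\sum_{j=1}^{r+1}\|Q_{\Sp(V)}e_j\|^2\ge1 .
\end{equation}

For (b), use equally many copies of each vector. By \eqref{eq:miss}, some $j$ has $\|Q_{\Sp(V)}e_j\|^2\ge1/(r+1)$. Let $L_*$ be spanned by $e_j$ and $d-1$ of the other vectors, and let $A$ have these $d$ vectors as columns.

For (a), let $e_j$ make up a fraction $p_j$ of the data. Since $k>r+1$, we can choose rational $p_j$ so that the numbers $a_j=kp_j-1$ are positive and not all equal. Put $a=\sum_ja_j$, $\ell=\log(1/\tau^2)$, and $q_j=e_j^T\Sigma_V^{-1}e_j$. All diagonal entries of $\Sigma_V^{-1}$ are at most $1$, so Hadamard's inequality gives $\log\det\Sigma_V\ge-\sum_{j\le r+1}\log q_j$. Thus
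\[
E_k(V)\ge\sum_{j=1}^{r+1}a_j\log(q_j+\tau^2).
\]
By \eqref{eq:miss}, the closed sets $\mathcal C_j=\{V:q_j\ge1/(r+1)\}$ cover $\R^{D\times r}$. In what follows, $O(1)$ is bounded independently of $V$ and of $\tau\in(0,1]$. For $i\ne j$, the last display gives
\[
E_k\ge-(a-a_j)\ell-O(1)\ \text{ on }\mathcal C_j,
\qquad
E_k\ge-(a-a_i-a_j)\ell-O(1)\ \text{ on }\mathcal C_i\cap\mathcal C_j .
\]
The matrix with columns $e_i/\tau$, for $i\le r+1$ and $i\ne j$, lies in $\mathcal C_j$ and has energy $-(a-a_j)\ell+O(1)$. Since $E_k$ is coercive, it attains its minimum over $\mathcal C_j$. For small $\tau$, a minimizing point lies in no other $\mathcal C_i$. It is therefore interior to $\mathcal C_j$ and is a local minimizer, with value $-(a-a_j)\ell+O(1)$. These values are not all equal when $\tau$ is small. \qed

\subsection{Proof of Proposition~\ref{prop:grass}}

Let $x$ be uniform on the unit sphere. The variable $t=\|Q_Lx\|^2$ has a beta distribution that does not depend on $L$. Let $J_0=1,J_1,J_2,\dots$ be its orthogonal polynomials, and expand $\phi=\sum_mc_mJ_m$ in $L^2$. Since $\phi$ is continuous and not affine, $c_m\ne0$ for some $m\ge2$.

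For each $j$, the function $x\mapsto J_j(\|Q_Lx\|^2)$ is a spherical harmonic of degree $2j$. Indeed, it is a polynomial of degree at most $2j$. It is also orthogonal on the sphere to every polynomial of lower degree, since averaging such a polynomial over the orthogonal maps that preserve $L$ gives a polynomial in $t$ of degree less than $j$.

Fix a unit vector $e$, and let $Y$ be the spherical harmonic of degree $2m$ that represents evaluation at $e$ on the harmonics of this degree. For small $|\delta|$, the function $1+\delta Y$ is a probability density on the sphere. Under this density,
\[
\mathbb E\,\phi(\|Q_Lx\|^2)=c_0+\delta c_mJ_m(\|Q_Le\|^2).
\]
The polynomial $J_m$ has $m\ge2$ simple zeros in $(0,1)$. For a suitable sign of $\delta$, there are thus $t_1<t_2<t_3$ in $(0,1)$ such that $\delta c_mJ_m$ is negative at $t_1$ and $t_3$ and positive at $t_2$.

The loss is continuous on the product of the sphere and $G(D,d)$, which is compact, so sample averages converge uniformly in $L$. Hence there is a finite sample whose average loss is below $c_0$ whenever $\|Q_Le\|^2\in\{t_1,t_3\}$ and above $c_0$ whenever $\|Q_Le\|^2=t_2$. The continuous map $L\mapsto\|Q_Le\|^2$ takes every value in $[0,1]$. The sublevel set at $c_0$ is therefore a union of two disjoint nonempty compact sets, and a minimizer over either one is a local minimizer. \qed

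\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $Z$ have columns $z_i$. By (F2) with $u=\sqrt m$, except with probability $e^{-m/2}$,
\[
\|Z\|^2\le\left(2+\sqrt{n/m}\right)^2\tr\Gamma\le(8+2n/m)\tr\Gamma .
\]
The vectors with $\|z_i\|^2\ge\frac12\tr\Gamma$ then contribute at most $16+4n/m$ to $\|\sum_i\widetilde z_i\widetilde z_i^T\|$. Since $\tr(\Gamma^2)\le(\tr\Gamma)^2/m$, (F3) with $u=m/16$ shows that each vector is shorter than this with probability at most $e^{-m/16}$. By Markov's inequality, there are at most $n/m$ short vectors, except with probability $me^{-m/16}$. Each of them contributes at most $1$. \qed

\end{document}
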